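\documentclass[a4paper,11pt,abstract=on]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SB}{\mathbb{S}_B^{d-1}}
\newcommand{\herA}{A^{\textup{H}}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\scp}[2]{\langle #1, #2\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Convergence Proof for the Stochastic Zeroth-Order Method for Generalized Rayleigh Quotients}
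\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bresch, Melnyk, Schoen and Steidl maximize the generalized Rayleigh quotient by exact line searches along random tangent directions. They prove that the iterates approach the set of global maximizers with probability one. We give a short proof of this theorem. It rests on one linear identity, by which the search plane passes close to a maximizer whenever the unnormalized Gaussian sample falls into a ball of fixed radius. No spherical caps, no spectral gap and no preliminary convergence to critical points are needed. We also recover the sublinear rate for the Riemannian gradient, with a necessary correction to its statement. Rescaling the identity gives global linear convergence without assuming that the leading eigenvalue is simple.
\end{abstract}

\textbf{Keywords.}
generalized Rayleigh quotient $\cdot$ random search $\cdot$ zeroth-order optimization $\cdot$ almost sure convergence

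\textbf{MSC.} 65F15 $\cdot$ 65F35 $\cdot$ 68W20

\section{Introduction}\label{sec:intro}

This paper concerns the computation of
\begin{equation}\label{eq:problem}
    \cR(A,B) = \max_{v \in \RR^d\setminus\{0\}} \frac{\scp{v}{Av}}{\scp{v}{Bv}}
\end{equation}
for $A \in \RR^{d\times d}$ and symmetric positive definite $B \in \RR^{d \times d}$, when products with $A$ and $B$ are available, but those with $A^\tT$ and $B^{-1}$ are not. Bresch, Melnyk, Schoen and Steidl \cite{BMSS} proposed to draw a random tangent direction at the current iterate and to maximize the quotient exactly along it. Their method extends an algorithm for operator norms \cite{BLSW} and is related to random pursuit for convex functions \cite{SMG}. Their main theorem \cite[Thm.~5.6]{BMSS} states that, almost surely (a.s.), the values converge to $\cR(A,B)$ and the iterates approach the leading generalized eigenspace.

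The proof in \cite{BMSS} follows the plan of \cite{BLSW}. It first shows that the values converge to some generalized eigenvalue. It then bounds, uniformly in the iterate, the measure of the directions that lead close to a maximizer. This step \cite[Lem.~5.5]{BMSS} requires a lengthy construction of cones and spherical caps. The shortest argument known to us is due to Bresch and Melnyk \cite[Prop.~2.5]{BM}, as part of their proof of linear convergence for a simple leading eigenvalue. For $B=I_d$, they project the leading eigenvector onto the search plane, estimate the quotient of the projection in an eigenbasis, and bound the area of the resulting spherical caps. General $B$ is then treated by a change of variables \cite[§~2.4]{BM}. Almost sure convergence is also known for a different method, which samples directions from the whole sphere \cite{Bresch}.

Our proof avoids the geometry of the sphere by working with the Gaussian sample before it is projected and normalized. The identity \eqref{eq:key} below then reduces the theorem to the fact that the Gaussian density is bounded away from zero on bounded sets. It treats all $B$ and all multiplicities at once, and no result of the papers above is used.

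Several ingredients are not ours. Combining monotonicity with a uniformly positive chance of success is the classical scheme for random search, see Solis and Wets \cite{SW}. Splitting a maximizer into a multiple of the iterate and a tangent vector appears in \cite[Prop.~2.5]{BM}. For $B = I_d$, inequality \eqref{eq:increase} is \cite[Eq.~(10)]{BM}. Our treatment of termination condenses the dimension count in \cite[§~4]{BMSS}, and the sublinear rate uses the telescoping argument of \cite[§~6]{BMSS}.

\paragraph{Outline of the Paper}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:term} deals with its stopping rule. The main theorem is proved in Section~\ref{sec:conv}. Section~\ref{sec:rates} and Appendix~\ref{sec:proofs} concern convergence rates and are not needed for it.

\section{Preliminaries}\label{sec:prelim}

We collect the notation, which is mostly that of \cite{BMSS}.

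\subsection{Generalized Rayleigh Quotients}

Let $\norm{\cdot}$ denote the Euclidean norm and the induced matrix norm. Put $\norm{y}_B^2 \coloneqq \scp{y}{By}$, $\kappa(B) \coloneqq \norm{B}\norm{B^{-1}}$ and $\herA \coloneqq \frac12(A + A^\tT)$. The quotient
\[
    r(y) \coloneqq \frac{\scp{y}{Ay}}{\scp{y}{By}} = \frac{\scp{y}{\herA y}}{\scp{y}{By}}, \qquad y \neq 0,
\]
is continuous and invariant under scaling. We abbreviate $\cR \coloneqq \cR(A,B)$ and $\Delta \coloneqq \cR - \min r$.

A number $\lambda$ is a generalized eigenvalue if $G_\lambda \coloneqq \ker(\herA - \lambda B) \neq \{0\}$, and $G$ denotes the union of these eigenspaces. By the spectral theorem, $\RR^d$ is their $B$-orthogonal direct sum. Hence $\min r$ and $\cR$ are the smallest and the largest eigenvalue, and the maximizers of $r$ are the nonzero vectors in $G_{\max} \coloneqq G_{\cR}$.

\subsection{Tangent Spaces and Projections}

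The tangent space of $\SB \coloneqq \{v : \norm{v}_B = 1\}$ at $v$ is $T_v \coloneqq \{x : \scp{x}{Bv} = 0\}$, so that $\RR^d = T_v \oplus \RR v$. We use two projections onto $T_v$, namely the Euclidean one $P_v$ and the $B$-orthogonal one
\[
    Q_v y \coloneqq y - \scp{y}{Bv}\, v.
\]
They satisfy $\norm{P_v y} \le \norm{y}$ and $\norm{Q_v y}_B \le \norm{y}_B$. The restriction $f$ of $r$ to $\SB$ has the Riemannian gradient $\grad f(v) = 2P_v \herA v$, which vanishes exactly for $v \in G$.

\section{The Stochastic Zeroth-Order Algorithm}\label{sec:alg}

In this section, we recall the method and describe a single step. The vectors $\tilde v, \tilde x^0, \tilde x^1, \ldots$ in Algorithm~\ref{alg} are independent with law $\cN(0,I_d)$. In particular, $\tilde x^k$ is independent of $v^k$.

\begin{algorithm}[ht]
  \caption{One-sample zeroth-order method \cite[Alg.~1]{BMSS}}\label{alg}
  \begin{algorithmic}[1]
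    \State $v^0 \coloneqq \tilde v/\norm{\tilde v}_B$
    \For{$k=0,1,2,\dots$}
      \State $x^k \coloneqq P_{v^k}\tilde x^k/\norm{P_{v^k}\tilde x^k}$ and $b_k \coloneqq 2\scp{x^k}{\herA v^k}$
      \State \textbf{stop} if $b_k = 0$
      \State $\tau_k \coloneqq \argmax_{\tau \in \RR} r(v^k + \tau x^k)$
      \State $v^{k+1} \coloneqq (v^k + \tau_k x^k)/\norm{v^k + \tau_k x^k}_B$
    \EndFor
  \end{algorithmic}
\end{algorithm}

We will not need a formula for $\tau_k$. The following properties suffice.

\begin{lemma}\label{l:step}
If $b_k \neq 0$, then $\tau_k$ exists and is unique, $v^{k+1}$ maximizes $r$ over the search plane $\spann\{v^k,x^k\}$, and
\begin{equation}\label{eq:increase}
    0 < b_k^2 \le 4\norm{B}\Delta\, \bigl(r(v^{k+1}) - r(v^k)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$. Let $\mu$ be the maximum of $r$ over the plane. There, the form $q(y,z) \coloneqq \scp{y}{(\mu B - \herA)z}$ is positive semidefinite and $q(v,x) = -b/2$. By the Cauchy--Schwarz inequality,
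\[
    0 < \tfrac14 b^2 \le q(v,v)\, q(x,x) = (\mu - r(v))(\mu - r(x))\norm{x}_B^2 .
\]
So the null space of $q$, which is spanned by the maximizers, is a line different from $\RR x$. It meets $v + \RR x$ in exactly one point. Finally, $\mu - r(x) \le \Delta$ and $\norm{x}_B^2 \le \norm{B}$.
\end{proof}

\section{Termination of the Algorithm}\label{sec:term}

Next, we show that the stopping rule does not interfere with convergence.

\begin{lemma}\label{l:term}
Let $\dim(G_{\max}) < d-1$. Then a.s.\ $v^k \notin G$ and $b_k \neq 0$ for all $k$.
\end{lemma}

\begin{proof}
A Gaussian vector a.s.\ avoids any fixed proper subspace. Hence $v^0 \notin G$ a.s., and, given $v^k$, the direction $x^k$ a.s.\ avoids any fixed subspace that does not contain $T_{v^k}$.

Condition on $v^k = v \notin G$. Since $P_v \herA v \neq 0$, we have $b_k \neq 0$ a.s., and so $r(v^{k+1}) > r(v)$. Thus $v^{k+1} \in G_\lambda$ is only possible for $\lambda > \min r$, and it forces $x^k \in G_\lambda + \RR v$. For such $\lambda$ we have $\dim(G_\lambda) \le d-2$, since either $\lambda = \cR$ or there are two further eigenvalues. Therefore $G_\lambda + \RR v$ is a proper subspace of $T_v \oplus \RR v$ containing $v$, and it cannot contain $T_v$. So $v^{k+1} \notin G$ a.s., and the claim follows by induction.
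\end{proof}

\begin{remark}[Remaining Dimensions]
If $\dim(G_{\max}) = d$, then $v^0$ is a maximizer. If $\dim(G_{\max}) = d-1$, then $b_0 \neq 0$ a.s.\ as above. Every plane meets the hyperplane $G_{\max}$ in at least a line, so $v^1$ is a maximizer by Lemma~\ref{l:step}.
\end{remark}

\section{Convergence of the Algorithm}\label{sec:conv}

In this section, we prove the main theorem \cite[Thm.~5.6]{BMSS}. For $u, v \in \SB$ and $z \in \RR^d$, the relation $P_v Q_v u = Q_v u$ gives
\begin{equation}\label{eq:key}
    u + P_v(z - Q_v u) = \scp{u}{Bv}\, v + P_v z .
\end{equation}
The left-hand side is close to $u$ if $z$ is close to $Q_v u$. The right-hand side lies in the search plane if $z$ is a multiple of the sample. Moreover, $\norm{Q_v u}_B \le 1$, and since the Gaussian density is bounded away from zero on bounded sets,
\[
    p(\eta) \coloneqq \inf_{\norm{w}_B \le 1} \PP\bigl(\norm{\tilde x^0 - w} < \eta\bigr) > 0
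    \qquad \text{for all } \eta > 0.
\]

\begin{theorem}\label{thm:main}
Let $\dim(G_{\max}) < d-1$. Then the iterates of Algorithm~\ref{alg} satisfy
\[
    r(v^k) \to \cR(A,B) \quad \text{and} \quad \dist(G_{\max}, v^k) \to 0 \qquad \text{as } k \to \infty \quad \text{a.s.}
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:step} and~\ref{l:term}, the algorithm a.s.\ never stops and $r(v^k)$ increases. Fix a maximizer $u \in \SB$ and $\varepsilon > 0$. Choose $0 < \eta < \norm{u}$ such that $r(y) > \cR - \varepsilon$ whenever $\norm{y - u} < \eta$.

Given $v^k$, we have $\norm{\tilde x^k - Q_{v^k}u} < \eta$ with probability at least $p(\eta)$. In this case, \eqref{eq:key} with $v = v^k$ and $z = \tilde x^k$ is a point of the search plane at distance less than $\eta$ from $u$. Then $r(v^{k+1}) > \cR - \varepsilon$ by Lemma~\ref{l:step}. Together with monotonicity, this yields
\[
    \PP\bigl(r(v^{k+1}) \le \cR - \varepsilon\bigr) \le (1 - p(\eta))\, \PP\bigl(r(v^k) \le \cR - \varepsilon\bigr).
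\]
These probabilities therefore tend to zero, so that $\lim_k r(v^k) > \cR - \varepsilon$ a.s. Taking $\varepsilon = 1, \frac12, \frac13, \ldots$ proves the first claim. Consequently, all accumulation points of $(v^k)_k$ in the compact set $\SB$ are maximizers, which is the second claim.
\end{proof}

\begin{remark}[Simple Leading Eigenvalue]
If $G_{\max} = \RR u$ with $u \in \SB$, then the iterates can only accumulate at $\pm u$. As $\scp{v^{k+1}}{Bv^k} = \norm{v^k + \tau_k x^k}_B^{-1} > 0$, they cannot switch between these points infinitely often. Hence $(v^k)_k$ converges a.s., which is \cite[Lem.~5.7]{BMSS}.
\end{remark}

\section{Convergence Rates}\label{sec:rates}

We start with the sublinear rate for the gradient and for the residual $s(v) \coloneqq \herA v - r(v) Bv$. The latter is controlled by the following bound, cf.\ \cite[Lem.~6.2]{BMSS}, which we prove in Appendix~\ref{sec:proofs}.

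\begin{lemma}\label{l:res}
For all $v \in \SB$, we have $\norm{s(v)}^2 \le \frac14 \kappa(B) \norm{\grad f(v)}^2$.
\end{lemma}

\begin{theorem}\label{thm:sublinear}
Let $\dim(G_{\max}) < d-1$ and $C \coloneqq 16(d-1)\norm{A}^2\norm{B^{-1}}\kappa(B)$. Then $\grad f(v^k) \to 0$ a.s., and $m_n \coloneqq \min_{k \le n} \norm{\grad f(v^k)}^2$ satisfies
\[
    \EE[m_n] \le \frac{C}{n+1} \quad \text{for all } n \ge 0,
    \qquad \text{and} \qquad
    (n+1)\, m_n \to 0 \quad \text{a.s.}
\]
The same holds for $\min_{k \le n}\norm{s(v^k)}^2$ with $\frac14\kappa(B)C$ in place of $C$.
\end{theorem}

\begin{proof}
Given $v^k$, the law of the unit vector $x^k$ is invariant under the orthogonal maps of $T_{v^k}$. So $\scp{x^k}{e}^2$ has the same mean for all unit vectors $e \in T_{v^k}$, and summing over an orthonormal basis shows that this mean is $1/(d-1)$. Since $b_k = \scp{x^k}{\grad f(v^k)}$, we obtain
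\begin{equation}\label{eq:moment}
    g_k \coloneqq \norm{\grad f(v^k)}^2 = (d-1)\, \EE[b_k^2 \mid v^k].
\end{equation}
Summing \eqref{eq:increase} over $k$ and using $\Delta \le 2\norm{A}\norm{B^{-1}}$ gives
\[
    \EE \sum_{k \ge 0} g_k = (d-1)\, \EE \sum_{k \ge 0} b_k^2 \le 4(d-1)\norm{B}\Delta^2 \le C.
\]
This bounds $(n+1)\EE[m_n]$ and shows that $\sum_k g_k < \infty$ a.s. Hence $g_k \to 0$ and $(n+1)m_n \le 2\sum_{k \ge n/2} g_k \to 0$ a.s. Lemma~\ref{l:res} yields the last claim.
\end{proof}

\begin{remark}[Form of the Almost Sure Rate]\label{rem:form}
In \cite[Thm.~6.3]{BMSS}, the bound $m_n \le C'/(n+1)$ is stated a.s.\ with $C' \coloneqq 8(d-1)\norm{A}^2\norm{B^{-1}}(1+3\kappa(B)) \ge C$, together with the bound $\kappa(B) C'/(n+1)$ for the residual. Theorem~\ref{thm:sublinear} gives both bounds a.s.\ for all sufficiently large $n$, and in expectation for every $n$. An expectation is also used where the result is quoted in \cite[Thm.~1.1]{BM}. By the next lemma, proved in Appendix~\ref{sec:proofs}, the bounds cannot hold a.s.\ for every $n$. The proof in \cite{BMSS} applies a pathwise bound for $\sum_k b_k^2$ to the sum of the conditional expectations.
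\end{remark}

\begin{lemma}\label{l:example}
Let $A = \diag(1,0,-1)$ and $B = I_3$, so that $C' = 64$ and $s = \frac12 \grad f$. Then $\PP(m_n > \frac12) > 0$ for every $n$.
\end{lemma}

Finally, we turn to the error $\varepsilon_k \coloneqq \cR - r(v^k)$. A rate for it was left open in \cite[§~6]{BMSS} and obtained in \cite{BM} for a simple leading eigenvalue, by combining a local contraction with an entrance time estimate. Rescaling the sample in \eqref{eq:key} gives a contraction at every iterate. Let $\delta > 0$ be the distance from $\cR$ to the largest eigenvalue below $\cR$.

\begin{theorem}\label{thm:linear}
Let $\dim(G_{\max}) < d-1$, $\eta \coloneqq \sqrt{\delta/(8\norm{B}\Delta)}$ and $\rho \coloneqq 1 - p(\eta)/2$. Then
\[
    \EE[\varepsilon_{k+1} \mid v^k] \le \rho\, \varepsilon_k \quad \text{a.s.}
    \qquad \text{and} \qquad
    \EE[\varepsilon_k] \le \Delta \rho^k .
\]
Moreover, for each $\theta > \rho$, the quantities $\varepsilon_k$, $\dist(G_{\max},v^k)^2$ and $\norm{\grad f(v^k)}^2$ are a.s.\ $o(\theta^k)$.
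\end{theorem}

\begin{proof}
Let $\Pi$ be the $B$-orthogonal projection onto $G_{\max}$. Expanding $y \neq 0$ in eigenvectors gives
\begin{equation}\label{eq:sandwich}
    \delta \norm{y - \Pi y}_B^2 \le (\cR - r(y))\norm{y}_B^2 \le \Delta \norm{y - \Pi y}_B^2 .
\end{equation}
Condition on $v^k = v \notin G$ and choose a maximizer $u \in \SB$ with $\Pi v \in \RR u$. Then $\sigma \coloneqq \norm{Q_v u}_B$ satisfies $\sigma^2 = 1 - \scp{u}{Bv}^2 = \norm{v - \Pi v}_B^2$. Hence $0 < \sigma \le 1$ and $\delta\sigma^2 \le \varepsilon_k$.

With probability at least $p(\eta)$, we have $\norm{\tilde x^k - Q_v u/\sigma} < \eta$. In this case, \eqref{eq:key} with $z = \sigma \tilde x^k$ is a point $y$ of the search plane with
\[
    \norm{y-u}_B^2 \le \norm{B}\sigma^2\eta^2 = \frac{\delta\sigma^2}{8\Delta} \le \frac18 .
\]
Thus $\norm{y}_B \ge \frac12$, and Lemma~\ref{l:step} and \eqref{eq:sandwich} give $\varepsilon_{k+1} \le 4\Delta\norm{y-u}_B^2 \le \varepsilon_k/2$. Otherwise, we still have $\varepsilon_{k+1} \le \varepsilon_k$. This proves the first bound, and the second follows by iteration.

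For $\theta > \rho$, the series $\sum_k \theta^{-k}\varepsilon_k$ has finite mean, so its terms vanish a.s. It remains to note that $\dist(G_{\max},v^k)^2 \le \norm{B^{-1}}\varepsilon_k/\delta$ by \eqref{eq:sandwich}, and that $g_k \le 4(d-1)\norm{B}\Delta\,\varepsilon_k$ by \eqref{eq:increase} and \eqref{eq:moment}.
\end{proof}

The constant $p(\eta)$ is very small in high dimensions. Close to a simple leading eigenvector, the local rate in \cite[Thm.~2.3]{BM} is much sharper.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{l:res}]
The vector $s = s(v)$ satisfies $\scp{s}{v} = 0$ and $P_v s = \frac12\grad f(v)$. Further, $\norm{Q_v s}^2 \le \norm{B^{-1}}\norm{s}_B^2 \le \kappa(B)\norm{s}^2$. Since $Q_v s \in T_v$, we conclude
\[
    \norm{s}^2 = \scp{s}{Q_v s} = \scp{P_v s}{Q_v s} \le \tfrac12\sqrt{\kappa(B)}\,\norm{\grad f(v)}\,\norm{s}. \qedhere
\]
\end{proof}

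\begin{proof}[Proof of Lemma~\ref{l:example}]
Let $v_* \coloneqq (1,1,0)^\tT/\sqrt2$ and $e_3 \coloneqq (0,0,1)^\tT$. Then $\norm{\grad f(v_*)} = 1$. Since
\[
    r(\alpha v_* + \beta e_3) = \frac{\alpha^2/2 - \beta^2}{\alpha^2+\beta^2},
\]
the only unit vectors $y \in \spann\{v_*,e_3\}$ with $r(y) \ge r(v_*)$ are $\pm v_*$.

Fix $n$ and let the input $(\tilde v, \tilde x^0, \ldots, \tilde x^{n-1})$ tend to $(v_*, e_3, \ldots, e_3)$ within the set where the algorithm performs $n$ steps. This set has full measure by Lemma~\ref{l:term}. Clearly $v^0 \to v_*$. If $v^k \to v_*$ for some $k < n$, then $x^k \to e_3$. So every accumulation point $y$ of $v^{k+1}$ is a unit vector in $\spann\{v_*,e_3\}$ with $r(y) \ge r(v_*)$ and $\scp{y}{v_*} \ge 0$, that is, $y = v_*$. By induction, $v^0, \ldots, v^n$ all tend to $v_*$. Hence $m_n > \frac12$ for almost all inputs in a neighborhood of $(v_*, e_3, \ldots, e_3)$, and this neighborhood has positive Gaussian measure.
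\end{proof}

\end{document}
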